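# Matching bounds on the number of causal pieces in deep LIF networks with Dirac-δ synapses

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal pieces are the input regions on which a single-spike neural network uses the same subnetwork. For leaky integrate-and-fire (LIF) networks with Dirac-δ synapses, $n$ inputs, width $N$, and depth $L$, Dold, Elbrächter, and Petersen proved that the maximal number of causal pieces is $\Theta(N^{L(n-1)})$ when $n$ and $L$ are fixed. We determine how far their bound can be improved when these parameters grow. We work in their setting of no delays and a common time constant, and use inclusive causal sets. For all $N>n\ge2$ and $L\ge1$, the logarithm of the maximum equals, up to absolute constant factors,
$$\min\Big\{nL\log N,\ \sqrt{2nLN\log n\log N},\ nN\log n\Big\}+n\log L .$$
If $n\to\infty$ and $\log n=o(\log N)$, this expression is asymptotically exact away from the two transitions between the terms of the minimum. For fixed $n$, the maximum over all architectures with $P$ neurons is $2^{\Theta(\sqrt{P\log P})}$. For fixed $n$, $N>n$, and $L\ge n^{nN}$, the maximum itself is $\Theta\big((LNn^N)^{n-1}\big)$, which is polynomial in the depth.

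## 1 Introduction

Causal pieces were introduced in [1] as a counterpart, for spiking neural networks (SNNs), of the linear regions of ReLU networks. Dold, Elbrächter, and Petersen [2] bounded their number for several neuron models. For LIF networks with Dirac-δ synapses, input dimension $n=N_0$, width $N$, and depth $L$, they obtained the bound $\mathcal O(N^{L(n-1)})$ [2, Theorem 6.4]. They also attained this order, for fixed $n$ and $L$, with networks whose width exceeds $(n-1)L$ [2, Appendix A.2].

This leaves open whether the number of causal pieces keeps growing exponentially as layers are added. For the ReLU-type response model it does, already at width three [3, Theorem 7.2]. We show that for Dirac-δ synapses it does not, and we give the correct growth with matching lower bounds.

Throughout, networks have no delays and a common time constant. Causal sets are inclusive, which is the convention recommended in [2] for this model. Let $\mathfrak M(n,N,L)$ be the maximal number of causal pieces, and put
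$$L_*:=\frac{N\log n}{\log N},\qquad \Lambda:=\min\Big\{L,\ \sqrt{2LL_*/n},\ L_*\Big\}. \tag{1}$$
Our first result says that $\Lambda$ acts as an effective depth (Theorem 6.1).

> For all $N>n\ge 2$ and $L\ge1$, with absolute implied constants,
> $$\log\mathfrak M(n,N,L)=\Theta\big(n\Lambda\log N+n\log L\big).$$

For equal widths $N>n$, the logarithm of the bound in [2] has order $nL\log N$. It therefore has the right order precisely when $L=\mathcal O(L_*/n)$. For example, if $N=2n$ and $L\le n^2$, the true order is $\sqrt L\,n\log n$ instead of $L\,n\log n$.

For wide networks with many inputs, we also find the leading constants (Theorem 6.2 and Table 1).

| Depth | Leading term of $\log\mathfrak M(n,N,L)$ |
|---|---|
| $L\le L_*/n$ | $nL\log N$ |
| $L_*/n\ll L\ll nL_*$ | $\sqrt{2nLN\log n\log N}$ |
| $L\ge nL_*$ | $nN\log n+n\log L$ |

**Table 1:** The three regimes for $n\to\infty$ and $\log n=o(\log N)$.

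The square root has a simple origin. Every neuron fires at an input time or never, so a layer stores at most $N\log n$ bits about the computation. This amounts to $L_*$ digits in base $N$. Reading $T$ digits of one input, one per layer, while remembering the earlier ones, occupies about $T^2/2$ of the $LL_*$ digit slots in the network. Doing so for all inputs is possible up to $T\approx\sqrt{2LL_*/n}$. We realise this schedule with spiking neurons, and we use an entropy inequality to show that in the middle regime no network does asymptotically better.

The entropy bound allows arbitrary layer widths, so we can also optimise over architectures (Corollary 6.3).

> For fixed $n\ge2$, the maximal number of causal pieces with $P$ neurons is $2^{\Theta(\sqrt{P\log P})}$. If $n\to\infty$ and $\log n=o(\log P)$, its logarithm is $(1+o(1))\sqrt{nP\log n\log P}$.

In comparison, the bounds of [2] allow $2^{\Theta(P)}$ pieces for fixed $n$, and two-input ReLU-type networks do realise $2^{\Omega(P)}$ pieces [3].

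Lastly, for very deep networks we determine the count itself up to a factor depending only on $n$ (Theorem 6.4).

> For fixed $n\ge2$, all $N>n$, and all $L\ge n^{nN}$,
> $$\mathfrak M(n,N,L)=\Theta\big((LNn^N)^{n-1}\big).$$

We do not determine the leading constant at the transitions $L\asymp L_*/n$ and $L\asymp nL_*$, and we have not optimised the threshold $n^{nN}$.

## 2 Related work

The closest work is [2]. From it we take the exponential change of coordinates, the conditioning on the weak order of the inputs, and the observation that all spikes occur at input times. Theorem 4.3(a) below is essentially their bound. Our lower bounds start from their digit extraction, which stores all digits in unary and keeps them until the output layer. To reach the capacity of a layer, we store digits in spike times, discard them when they are no longer needed, and stagger the work on different inputs.

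Singh, Montúfar, and Kutyniok [3] count causal regions for positive-weight networks with ReLU-type response. Their exponential lower bound folds the input space, as was done for ReLU networks in [4]. It relies on neurons producing new real-valued spike times, which Dirac-δ synapses without delays cannot do.

Kong, Chen, Langer, and Schmidt-Hieber [5] study Heaviside networks with skip connections from the input. These resemble our networks in that a layer sees the real input together with a finite state. They bound the number of pieces along a line by a product over the layers. Bit extraction is a standard tool in this area, see [5, 6].

Fixing the states of a memory-bounded computation at checkpoints and treating the segments in parallel is an idea from complexity theory due to Nepomnjaščiĭ [7]. Averaging conditional entropies over symmetric choices is familiar from Han's inequalities [8]. We combine both with hyperplane counting, and a pairing of complementary conditional entropies gives the optimal constant.

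## 3 Background

We write $[k]=\{1,\dots,k\}$ and $d=n-1$. Logarithms are to base $2$. The next two definitions follow [2].

**Definition 3.1 (LIF network with Dirac-δ synapses).** A neuron with weights $w_j\in\mathbb R$ and incoming spike times $t_j\in\mathbb R\cup\{\infty\}$ has potential
$$u(t)=\sum_{t_j\le t}w_je^{-(t-t_j)/\tau}.$$
It fires at $\inf\{t:u(t)\ge\vartheta\}$, where $\inf\emptyset=\infty$. A *network* $\Phi$ has $n\ge2$ real input times and fully connected layers of $N_1,\dots,N_L$ such neurons, with common $\tau,\vartheta>0$ and no delays.

**Definition 3.2 (Causal pieces).** The *inclusive causal set* of a firing neuron consists of the neurons of the preceding layer that fire no later than it does. For a silent neuron it is empty. The *causal subnetwork* of an input is obtained by visiting all output neurons and, recursively, all members of the causal sets of visited neurons. It records every visited non-input neuron with its causal set. The *number of causal pieces* $\mathfrak C(\Phi)$ is the number of causal subnetworks that occur over all inputs in $\mathbb R^n$.

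We let $\mathfrak M(n,N,L)$ be the maximum of $\mathfrak C(\Phi)$ over networks of depth $L$ with $N_1,\dots,N_L\le N$. For $N>n\ge2$, the quantities in (1) satisfy
$$n/2\le L_*\le N\qquad\text{and}\qquad\Lambda\ge1 .$$
This follows because $x/\log x$ is increasing for $x\ge3$ and $3/\log3>1$.

By rescaling the weights, we assume $\vartheta=1$. From now on, all times are given in the coordinate $y=e^{t/\tau}$. A neuron then fires at the smallest $y>0$ with
$$\sum_{j:\,y_j\le y}w_jy_j\ \ge\ y. \tag{2}$$
If it exists, this $y$ is the arrival time of a spike with nonzero weight. Hence every spike in the network occurs at an input time.

## 4 Upper bounds from the finite memory of a layer

We first recall the form of hyperplane counting that we need.

**Lemma 4.1.** *Let $p\ge1$ be an integer. A family of at most $dp$ non-strict affine inequalities in at most $d$ real variables has at most $(ep)^d$ patterns of truth values.*

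*Proof.* Discard constant inequalities and choose one point for each pattern. Relax the inequalities slightly, so that these points keep their patterns and lie on no boundary. The points then lie in distinct open cells of a hyperplane arrangement. An arrangement of at most $dp$ hyperplanes in dimension at most $d$ has at most $\sum_{j=0}^d\binom{dp}{j}\le(ep)^d$ open cells [9]. ∎

Fix one of the at most $n^n$ weak orders of the inputs, and let $\eta_1<\dots<\eta_r$, with $r\le n$, be the distinct input times. Since (2) is homogeneous, we may assume $\eta_1=1$. The *state* $X_\ell\in([r]\cup\{\infty\})^{N_\ell}$ records at which of these times each neuron of layer $\ell$ fires. The state $X_0$ is constant, and the sequence $(X_1,\dots,X_L)$ determines the causal subnetwork.

**Lemma 4.2 (Finite memory).** *For a fixed weak order, $X_\ell$ takes at most $n^{N_\ell}$ values. For each value of $X_{\ell-1}$, the state $X_\ell$ is determined by the truth values of at most $dN_\ell$ non-strict affine inequalities in $(\eta_2,\dots,\eta_r)$.*

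*Proof.* Whether a neuron fires at $\eta_1$ depends only on which neurons of the preceding layer do so. By induction, this does not depend on the input. Each remaining neuron has one of the $r$ states $2,\dots,r,\infty$. Given $X_{\ell-1}$, its state is determined by (2) at $y=\eta_2,\dots,\eta_r$. ∎

We use this lemma in three ways.

**Theorem 4.3 (Upper bounds).** *Let $\Phi$ be a network, $N=\max_{\ell\in[L]}N_\ell$, and $P=\sum_{\ell\in[L]}N_\ell$. Then:*

*(a) $\mathfrak C(\Phi)\le n^n(eN)^{dL}$.*

*(b) For every integer $T\ge1$,*
$$\log\mathfrak C(\Phi)\le n\log n+\frac PT\log n+\frac{T+1}{2}\,d\log\Big(1+\frac{2eP}{T}\Big).$$

*(c) $\mathfrak C(\Phi)\le n^n(eLNn^N)^d$.*

*Proof.* We count state sequences for a fixed weak order and multiply by $n^n$.

For (a), apply Lemmas 4.1 and 4.2 layer by layer. For (c), collect the inequalities of Lemma 4.2 over all layers and all values of the preceding state. There are at most $dLNn^N$ of them, and their truth values determine the whole sequence. Lemma 4.1 gives the claim.

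For (b), choose a state sequence uniformly among those that occur. Its Shannon entropy $H$ is the logarithm of their number. For $i\in\mathbb Z/T\mathbb Z$, let
$$Y_i:=(X_\ell)_{\ell\in[L],\ \ell\equiv i},\qquad p_i:=\sum_{\ell\in[L],\ \ell\equiv i}N_\ell .$$
For $0\le k\le T$, define
$$h_k:=\frac1T\sum_iH(Y_i\mid Y_{i-1},\dots,Y_{i-k}),$$
so that $h_T=0$. Averaging the chain rule over the $T$ cyclic starting points gives $H=\sum_{k=0}^Th_k$. By Lemma 4.2, $h_0\le(P/T)\log n$.

Put $D:=d\log(1+2eP/T)$. Once $Y_{i-1}$ is given, every layer in class $i$ has a known preceding state. Thus $Y_i$ is determined by at most $dp_i$ inequalities, all in the same variables. Lemma 4.1 and concavity of the logarithm give $h_1\le D$. The same argument, applied to two distinct classes at once, gives
$$H(Y_i,Y_j\mid Y_{i-1},Y_{j-1})\le d\log\big(1+e(p_i+p_j)\big). \tag{3}$$

Let $2\le k\le T$ and $j=i+k-1$. Modulo $T$, we have $j-1=i-(T+2-k)$ and $i-1=j-k$. Since conditioning reduces entropy, the left side of (3) is
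$$\begin{aligned}
&H(Y_i\mid Y_{i-1},Y_{j-1})+H(Y_j\mid Y_i,Y_{i-1},Y_{j-1})\\
&\qquad\ge H(Y_i\mid Y_{i-1},\dots,Y_{i-(T+2-k)})+H(Y_j\mid Y_{j-1},\dots,Y_{j-k}).
\end{aligned}$$
Averaging over $i$ and using concavity again, we obtain $h_{T+2-k}+h_k\le D$. Summing over $k$ yields $\sum_{k=2}^Th_k\le(T-1)D/2$. Therefore
$$H\le\frac PT\log n+\frac{T+1}2D. \qquad ∎$$

In terms of the effective depth, the three bounds combine as follows.

**Corollary 4.4.** *For $N>n\ge2$ and $L\ge1$,*
$$\mathfrak M(n,N,L)\le\big(L\,(4nN)^{\Lambda+2}\big)^n .$$

*Proof.* If $\Lambda=L$, use (a). If $\Lambda=L_*$, use (c) and $n^N=N^{L_*}$. Otherwise $\Lambda^2=2LL_*/n$ and $\Lambda\le L_*$. For $T=\lceil\Lambda\rceil$, we then have
$$\frac PT\le\frac{NL}{\Lambda}=\frac{Nn\Lambda}{2L_*}\le\frac{Nn}2 .$$
Hence (b) gives
$$\log\mathfrak C(\Phi)\le n\log n+\frac{n\Lambda}{2}\log N+\frac{n(\Lambda+2)}2\log(4nN),$$
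which implies the claim. ∎

**Remark 4.5.** These bounds also hold for the exclusive causal sets of [2], which contain only strictly earlier spikes. Our lower bounds, however, need the inclusive convention. With exclusive sets, each backward step in Definition 3.2 moves to an earlier input time. The causal subnetwork is then determined by the weak order and the states of the last $n$ layers, so there are at most $n^{n(N+1)}$ pieces at any depth.

## 5 Derivation of lower bounds by digit extraction

We first describe the neurons that we use and then assemble them into subnetworks that read digits.

### 5.1 Relays, tests, and quantisers

A *copy* is a neuron with a single nonzero incoming weight, equal to $1$. It fires together with its predecessor. An input is *relayed* if it is copied through all layers. We call the input and these copies its *relays*.

**Lemma 5.1 (Visibility).** *Suppose that the inputs in a nonempty set $I$ are relayed and that all other inputs have zero outgoing weights. Then the causal subnetwork determines which non-input neurons fire. For each of them, it also determines which inputs in $I$ arrive no later than its spike.*

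*Proof.* All non-input spikes occur at times of inputs in $I$. For $\ell\ge1$, a latest relay in layer $\ell+1$ therefore has every firing neuron of layer $\ell$ in its causal set. By backward induction, all firing non-input neurons are visited. Their causal sets are nonempty and contain precisely those relays of the preceding layer that fire no later. ∎

Let $m,R\ge1$ with $m+R\le n$. We relay $m$ *signals*, at variable times $x_1,\dots,x_m\in(0,1)$, and $R$ *ticks*, at the fixed times $1,\dots,R$. All other inputs get zero outgoing weights.

Non-input neurons other than relays are *work neurons*. They will fire only at ticks. The *value* of a work neuron is $r$ if it fires at tick $r$, and $0$ if it is silent. A function is *available at tick $r$* in a layer if it is an affine function, with fixed coefficients, of the signals and of the values of those work neurons in the layer that never fire after tick $r$.

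**Lemma 5.2 (Tests and quantisers).** *Let $f$ be available at tick $r$ in some layer. A single neuron of the next layer can realise either of the following:*

*(i) a test, with value $r\cdot\mathbf 1[f\ge0]$;*

*(ii) a quantiser, with value $r+q-1-\lfloor f\rfloor$, provided that $q$ is an integer, $0\le f<q$ for all signals, and $r+q-1\le R$.*

*Proof.* Write $f=c_0+\sum_jc_jy_j$, where the sum runs over the signal relays and the relevant work neurons, and silent neurons contribute zero. Give these neurons the weights $\varepsilon c_j$, where $\varepsilon>0$ and $\varepsilon\sum_j|c_j|<1$. Then (2) fails before tick $1$.

For any real $\theta_1,\dots,\theta_R$, we can choose the weights $w_k$ from the tick relays successively so that $\sum_{k\le s}kw_k=s-\varepsilon\theta_s$ for all $s\in[R]$. At tick $s$, condition (2) becomes
$$\sum_{j:\,y_j\le s}c_jy_j\ge\theta_s .$$
The left side is bounded, so a large $\theta_s$ prevents firing at tick $s$. For $s\ge r$, the left side equals $f-c_0$.

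For (i), take $\theta_r=-c_0$. For (ii), take $\theta_{r+i}=q-1-i-c_0$ for $0\le i<q$. In both cases, prevent firing at all other ticks. ∎

A quantiser stores $\log q$ bits, but its result is available only $q-1$ ticks later. A test stores one bit, and its result is available at the same tick. Since there are fewer than $n$ ticks, long computations need both.

### 5.2 Reading the digits of a signal

A *job* of length $T$ and base $B$ for a signal $x$ is a group of work neurons in $T$ consecutive layers, fed only by itself and by relays, with the following property. For each $t\in[T]$, the integer $v_t:=\lfloor B^tx\rfloor$ is an affine function of the values in the job's $t$-th layer. We call $t$ the *age* of the job in that layer.

**Lemma 5.3 (Jobs).** *Let $\beta,g,E,T$ be positive integers and $q=2^\beta$.*

*(i) If $R\ge qT$, there is a job of length $T$ and base $q$ with $t$ neurons at age $t$.*

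*(ii) If $R\ge1+(q-1)(E-1)$, there is a job of length $T$ and base $B=q^g$ with at most*
$$B+\Big(t+\frac{\beta T}{E}\Big)g$$
*neurons at age $t$.*

*Proof.* Put $v_0=0$ and $r_k=1+(q-1)(k-1)$. The function $f_t:=B^tx-Bv_{t-1}$ takes values in $[0,B)$. The $t$-th digit $\delta_t:=\lfloor f_t\rfloor$ satisfies $v_t=Bv_{t-1}+\delta_t$.

For (i), let $B=q$. At age $t$, copy the earlier neurons and add a quantiser for $f_t$. By induction, $f_t$ is available at tick $r_t$ in the preceding layer, and the new neuron fires by tick $r_{t+1}\le qT$.

For (ii), divide $[T]$ into at most $E$ consecutive *epochs*, each of length at most $\lceil T/E\rceil$. If $t$ lies in epoch $k$, the job consists at age $t$ of three groups:

1. The $B-1$ tests of $f_t\ge i$, $i\in[B-1]$, at tick $r_k$.
2. For every earlier $t'$ in epoch $k$, the $\beta g$ binary digits of $\delta_{t'}$, each held by a test at tick $r_k$ or a copy of one.
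3. For every $t'$ in an earlier epoch, the $g$ base-$q$ digits of $\delta_{t'}$, each held by a quantiser or a copy of one, firing by tick $r_k$.

With this layout, $v_t$ is affine in the values and available at tick $r_k$. So Lemma 5.2 provides group 1 at age $t+1$, as it does at age $1$. Note also that every function of $\delta_t$ is an affine function of the indicators $\mathbf 1[\delta_t\ge i]$ held by group 1.

If $t+1$ lies in epoch $k$, copy groups 2 and 3 and add tests at tick $r_k$ for the binary digits of $\delta_t$.

If $t+1$ begins epoch $k+1$, copy group 3. For each $t'$ in epoch $k$, every base-$q$ digit of $\delta_{t'}$ is available at tick $r_k$ from group 1 or group 2. Store it in a quantiser, which fires by tick $r_{k+1}$.

This maintains the layout. The three groups have at most $B$, $(T/E)\beta g$, and $tg$ neurons, respectively. ∎

A job may be followed by a *sweep* of $K\ge0$ layers. The $i$-th of these layers copies the last layer of the job and contains one further test, of $B^Tx-v_T\ge i/(K+1)$ at tick $R$. We also allow a sweep alone, with $T=0$. The values in a job and its sweep determine $\lfloor(K+1)B^Tx\rfloor$. By Lemma 5.1, a network containing a job and a sweep for each of the $m$ signals satisfies
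$$\log\mathfrak C(\Phi)\ \ge\ m\big(T\log B+\log(K+1)\big). \tag{4}$$
The jobs may occupy any layers, and they use no neurons after they have finished.

## 6 Matching bounds for specific regimes

### 6.1 Bounds up to absolute constants

**Theorem 6.1.** *There is an absolute constant $c>0$ such that, for all $N>n\ge2$ and $L\ge1$,*
$$c\,n(\Lambda\log N+\log L)\ \le\ \log\mathfrak M(n,N,L)\ \le\ 12\,n(\Lambda\log N+\log L).$$

*Proof.* The upper bound follows from Corollary 4.4, since $\Lambda\ge1$ and $4nN\le N^4$.

For the lower bound, first take $R=1$ and $m=\lfloor n/2\rfloor$, and run $m$ sweeps of length $L$ in parallel. The width is $2m+1\le N$, and (4) gives $\log\mathfrak M\ge\frac n3\log(L+1)$.

It remains to show $\log\mathfrak M\ge c'n\Lambda\log N$ for an absolute $c'>0$. For $N<32$, this follows from the preceding estimate, because $\Lambda\le N$. So let $N\ge32$, and let $n_0$ be a sufficiently large absolute constant.

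*The case $n<n_0$.* Use Lemma 5.3(ii) with $m=R=E=\beta=1$, a power of two $B\in(N/8,N/4]$, and $T=\lceil\Lambda/(8\log n)\rceil\le L$. The width is at most
$$2+B+2T\log B\le2+N/2+2\log N\le N.$$
Since $n$ is bounded, (4) gives the claim.

*The case $n\ge n_0$.* Put $R=\lfloor n/4\rfloor$ and $T=\lceil\Lambda/40\rceil$. Then $T\le\Lambda$ and $T\le L_*/20$. Let $q=2^\beta$ be the largest power of two not exceeding $n^{1/3}$, so that $q\ge n^{1/4}$. We claim that there is a job of length $T$, base $B\ge N^{1/6}$, and width at most
$$w:=\frac Nn+\frac{4TN}{L_*}\ \le\ \frac N2 .$$

If $N\le n^{3/2}$ and $T\le n^{1/2}$, then $qT\le n^{5/6}\le R$ and $q\ge N^{1/6}$. Lemma 5.3(i) provides the job.

Otherwise, $N^{1/3}\le\max\{T,N/n\}$. Use Lemma 5.3(ii) with $E=\beta$, which is allowed since $q\beta\le R$. Let $B=q^g$ be the largest power of $q$ not exceeding $N^{1/3}$. Then $g\ge1$, $B^2\ge qB>N^{1/3}$, and $g\le\frac43N/L_*$. The width is at most $B+2Tg\le w$. This proves the claim.

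Within $N/2$ neurons per layer, we can place $\lfloor N/(2w)\rfloor$ jobs side by side and repeat this $\lfloor L/T\rfloor$ times. The number of jobs that fit is at least
$$\frac{N}{4w}\cdot\frac{L}{2T}\ \ge\ \frac1{40}\min\Big\{n,\frac{LL_*}{T^2}\Big\}\ \ge\ \frac n{80},$$
where the last step uses $T^2\le2LL_*/n$. Take $m=\lceil n/80\rceil$. The $m+R\le N/2$ relays fit as well, and (4) yields
$$\log\mathfrak M\ge\frac n{80}\cdot\frac\Lambda{40}\cdot\frac{\log N}6. \qquad ∎$$

### 6.2 Leading constants

**Theorem 6.2.** *Let $n\to\infty$ and $\log n=o(\log N)$. Suppose that one of the following holds:*

*(i) $L\le L_*/n$;*

*(ii) $nL/L_*\to\infty$ and $L/(nL_*)\to0$;*

*(iii) $L\ge nL_*$.*

*Then*
$$\log\mathfrak M(n,N,L)=(1+o(1))\,n(\Lambda\log N+\log L).$$

*Proof.* The assumptions imply $L_*/n^2\to\infty$. In the three cases, $\Lambda$ eventually equals $L$, $\sqrt{2LL_*/n}$, and $L_*$, respectively. The upper bound follows from Theorem 4.3(a) in case (i). In the other cases $\Lambda\to\infty$, and it follows from Corollary 4.4. In cases (i) and (ii), we also have $\log L=o(\Lambda\log N)$.

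For the lower bound, fix $\varepsilon\in(0,1)$ and put
$$R=\lceil n/\log n\rceil,\qquad m=n-R,\qquad E=\lfloor\log^2n\rfloor .$$
Let $q=2^\beta$ be the largest power of two not exceeding $n/\log^3n$. Let $B=q^g$ be the largest power of $q$ not exceeding $N/n^2$. Then $qE\le R$, so Lemma 5.3(ii) applies, and
$$m\sim n,\qquad \beta/E\to0,\qquad \log B\sim\log N,\qquad g\sim N/L_* .$$

The relays, the sweep tests, and the summands $B$ of all jobs account for $o(N)$ neurons per layer. Jobs of length $T$ therefore eventually fit into width $N$ if, uniformly over the layers,
$$\sum_{\text{active jobs}}\Big(\text{age}+\frac{\beta T}{E}\Big)\le(1-\varepsilon+o(1))L_* . \tag{5}$$
Here a job in its sweep counts as active with age $T$.

*Case (i).* Run all jobs in parallel, with $T=\min\{L,\lfloor(1-\varepsilon)L_*/n\rfloor\}$. Then (5) holds and $T\ge(1-\varepsilon-o(1))L$.

*Case (ii).* Let $T=\lfloor(1-\varepsilon)\Lambda\rfloor$, so that $T=o(L)$ and $T=o(L_*)$. Start a new job every
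$$\Delta:=\lfloor(L-T)/m\rfloor\sim L/n$$
layers. All $m$ jobs finish by layer $L$. In any layer, the ages form an arithmetic progression in $[T]$ with difference $\Delta$. It has at most $1+T/\Delta$ terms, and its sum is at most $T+T^2/(2\Delta)$. The left side of (5) is thus at most
$$\Big(1+\frac{2\beta}E\Big)\Big(T+\frac{T^2}{2\Delta}\Big)=\big((1-\varepsilon)^2+o(1)\big)L_* .$$

*Case (iii).* Run the jobs one after another, with $T=\lfloor(1-\varepsilon)L_*\rfloor$. Follow each by a sweep of length $K=\lfloor L/n\rfloor-T$. Then (5) holds and $K+1\ge\varepsilon L/n$.

In each case, (4) gives $\log\mathfrak M\ge(1-\varepsilon-o(1))\,n(\Lambda\log N+\log L)$. Letting $\varepsilon\to0$ completes the proof. ∎

### 6.3 Networks with a given number of neurons

**Corollary 6.3.** *Let $\mathfrak M'(n,P)$ be the maximum of $\mathfrak C(\Phi)$ over networks with $n$ inputs, any depth, and $\sum_{\ell\in[L]}N_\ell\le P$. For fixed $n\ge2$ and $P\to\infty$,*
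$$\log\mathfrak M'(n,P)=\Theta\big(\sqrt{P\log P}\big).$$
*If $n\to\infty$ and $\log n=o(\log P)$, then*
$$\log\mathfrak M'(n,P)=(1+o(1))\sqrt{nP\log n\log P}.$$

*Proof.* In both cases, apply Theorem 4.3(b) with
$$T=\Big\lceil2\sqrt{P\log n/(n\log P)}\Big\rceil .$$
Then $\log(1+2eP/T)\sim\frac12\log P$, and the term $n\log n$ is negligible. Each of the other two terms is at most $(\frac12+o(1))\sqrt{nP\log n\log P}$.

Conversely, take $N=\lfloor\sqrt{P\log P/\log n}\rfloor$ and $L=\lfloor P/N\rfloor$. Then $\log N\sim\frac12\log P$, $L_*\sim2L$, and $\Lambda\sim\min\{1,2/\sqrt n\}\,L$. The lower bounds follow from Theorem 6.1 and Theorem 6.2(ii), respectively. ∎

### 6.4 Very deep networks

So far, some inputs have served only as ticks. To match Theorem 4.3(c), every input after the first must serve both as a variable and as a possible firing time.

**Theorem 6.4.** *For each $n\ge2$, there is $c_n>0$ such that, for all $N>n$ and $L\ge n^{nN}$,*
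$$c_n\,(LNn^N)^{n-1}\ \le\ \mathfrak M(n,N,L)\ \le\ n^n(eLNn^N)^{n-1}.$$

*Proof.* The upper bound is Theorem 4.3(c). For the lower bound, put $M=\max\{N-n-2,0\}$ and relay the inputs
$$y_0=\tfrac12,\qquad y_j=j+\eta z_j\quad(j\in[d]),\qquad z\in Z:=[-1,n^{dM}]^d .$$
Here $\eta>0$ is small enough that $|y_j-j|\le\frac14$ on $Z$ for $j\in[d]$. We may decrease it further below, before any weights are chosen. A work neuron firing at $y_j$, $j\in[d]$, has *symbol* $j$ and value $\nu(j):=y_j$. A silent one has symbol $0$ and value $\nu(0):=0$. By Lemma 5.1, the causal subnetwork determines all symbols.

*Tests and updates.* Let $j\in[d]$. Let $f$ be an affine function of $z_1,\dots,z_j$ and of the values of work neurons in one layer that never fire after $y_j$. Since $y_0$ is constant, $f$ is a linear combination of $y_0,\dots,y_j$ and these values. Give a neuron of the next layer $\varepsilon$ times the coefficients as weights, and add $1$ to its weight from the relay of $y_j$. For small $\varepsilon>0$, condition (2) fails at all input times other than $y_j$, and at $y_j$ it reads $f\ge0$. This is a *test at $y_j$*.

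We may also add $2$ to the weight from one work neuron, the *predecessor*. For small $\varepsilon$, condition (2) then holds when the predecessor fires, and it is unchanged before that time. We call the resulting neuron an *update at $y_j$*. It fires at $y_j$ if $f\ge0$ and the predecessor has not fired earlier. Otherwise it copies the predecessor.

If $M=0$, then $N\le n+2$. Use one test per layer to compare each $z_j$ with $\lfloor L/d\rfloor$ distinct thresholds in $(0,1)$. This gives at least $(L/d)^d$ pieces, which suffices. From now on, let $M\ge1$.

*The inputs to be distinguished.* For $s\in\{0,\dots,d\}^M$ and $p\in[d]$, define
$$V_p(s,z)=\sum_{k=1}^Mn^{(p-1)M+k-1}\,\nu(s_k),$$
and put
$$F_1=z_1-\sum_{p=2}^dz_p-V_1,\qquad F_p=z_p-V_p\quad(p\ge2).$$
For an integer $0\le a<n^{dM}$, let $s^1(a),\dots,s^d(a)$ be its consecutive blocks of $M$ base-$n$ digits, least significant first. For $\gamma\in[0,\frac1{4d}]^d$, consider the linear system
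$$F_p(s^p(a),z)=\gamma_p\qquad(p\in[d]). \tag{6}$$

At $\eta=0$, the $V_p$ are nonnegative constants with sum $a$. The system is then invertible, and its solution lies in the interior of $Z$ and has $z_1=a+\sum_p\gamma_p$. By continuity and compactness, we can fix $\eta>0$ such that every system (6) has a solution in $Z$ with $|z_1-a|<\frac12$. We only consider these inputs.

*The network.* Besides the relays, a layer has up to $M$ memory neurons and two further tests. The network runs through phases $p=1,\dots,d$. Each phase has $n^{dM}+1$ loading layers followed by
$$K:=\lfloor L/d\rfloor-n^{dM}-1$$
sweeping layers. Any remaining layers contain only relays. Since $L\ge n^{nN}\ge6dn^{dM}$, we have $K\ge L/(2d)$.

In the first loading layer of phase $p$, the memory is silent. For $0\le a'<n^{dM}$, loading layer $a'+1$ tests $z_1\ge a'-\frac12$ and $z_1\le a'+\frac12$ at $y_1$. In the next layer, memory neuron $k$ is updated at $y_j$, where $j=s^p_k(a')$. The function $f$ of this update is the sum of the two test values minus $\frac32y_1$. If $j=0$, the neuron is simply copied. Both tests fire precisely when $a'=a$. Hence the memory holds $s^p(a)$ after loading.

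Choose numbers $\gamma_{t,k}\in[0,\frac1{4d}]$, for $(t,k)\in[K]\times[M]$, strictly decreasing in lexicographic order. In sweeping layer $t$ of phase $p$, update memory neuron $k$ at $y_d$ with
$$f=F_p(s,z)-\gamma_{t,k},$$
where $s$ is the content of the memory in the preceding layer. This $f$ is affine in $z$ and the values of the memory neurons, as required.

*Counting.* Choose $a$ and, for each $p$, a pair $(t_p,k_p)$ with $s^p_{k_p}(a)=0$. Take the solution of (6) with $\gamma_p=\gamma_{t_p,k_p}$. In phase $p$, the memory is loaded with $s^p(a)$ and stays unchanged in all sweeping layers $t<t_p$. It changes in sweeping layer $t_p$, and the least index whose symbol changes there is $k_p$.

The causal subnetwork therefore determines $a$ and all pairs $(t_p,k_p)$. Counting these choices and using $M\ge N/(n+3)$, we obtain
$$\mathfrak M(n,N,L)\ \ge\ (KMn^{M-1})^d\ \ge\ \Big(\frac{LNn^N}{2d(n+3)n^{n+3}}\Big)^d. \qquad ∎$$

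**Remark 6.5.** The zero weights and exact threshold hits in our constructions are not essential. Choose one input from each causal piece and multiply all weights by a factor slightly larger than $1$. At the finitely many input times involved, every valid instance of (2) becomes strict, and every invalid one remains invalid. The spike times at the chosen inputs are then unchanged on a neighbourhood of the new weights. Each of our lower bounds is thus attained on a nonempty open set of weights.
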